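\documentclass[a4paper,10pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Qp}{\mathbb{Q}_{+}}
\newcommand{\Prot}{\mathcal{N}}
\newcommand{\TM}{\mathbf{M}}
\newcommand{\go}{\mathit{go}}
\newcommand{\true}{\mathit{true}}
\newcommand{\blank}{\mathtt{B}}
\newcommand{\br}[1]{\textsf{#1}}
\newcommand{\edg}[2]{\langle #1,\,{#2}\rangle}

\title{A Short Undecidability Proof for One-Clock\\
Parametric Timed Broadcast Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
We revisit state reachability in networks of arbitrarily many processes that
run a parametric timed broadcast protocol with one clock. Andr\'e, Delahaye,
Fournier and Lime proved that it is undecidable whether some network size
allows a state to be reached for some value of the timing parameters, and
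likewise for all values. We give a short, self-contained proof of both results.
Each cell of the tableau of a Turing machine is computed by its own process,
which hears at most three letters and broadcasts one. The protocols are acyclic
and have one parameter, and the argument covers the reconfigurable and the
clique semantics. Rescaling time shows that both problems remain undecidable
when the parameter ranges over the rationals of $[0,1]$, which settles the
bounded case left open by these authors.
\keywords{Parameterized systems, timing parameters, undecidability}
\end{abstract}

%======================================================================
\section{Introduction}
%======================================================================

A communication protocol is often designed before the number of its
participants or the length of its delays is known. Both can then be treated as
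parameters. Timed networks and timed broadcast protocols leave the number of
processes open, and their reachability problem is decidable with one clock per
process, for cliques in the case of broadcast~\cite{AJ03,ADRST16}. Parametric
timed automata (PTA) leave the delays open, and here too reachability is
decidable with one clock~\cite{AHV93}.

Andr\'e, Delahaye, Fournier and Lime~\cite{ADFL19} brought the two kinds of
parameters together in \emph{parametric timed broadcast protocols} (PTBP). Their
main theorem~\cite[Theorem~3]{ADFL19} says that one clock is then enough for
undecidability, whether the target must be reached for some parameter valuation
($\exists$-EF-existence) or for all of them ($\exists$-EF-universality).

Their proof stores the counters of a two-counter machine as differences between
clocks. It needs a gadget for each kind of instruction, a gadget that forces the
parameter $\lambda$ to be an integer, and an auxiliary process that checks a
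guess of the instant at which a clock equals $\lambda-1$. It must also show that
processes which miss a message cannot corrupt the rest of the simulation.

\paragraph*{Contributions}
We prove the same theorem without storing any data in clock differences. The
content of cell $i$ of a Turing machine after $j$ steps is broadcast at time
\[
  j(\lambda+1)+i .
\]
The sender is a fresh process. It hears the neighbouring cells of the previous
row one time unit apart, waits $\lambda$, sends the new letter and stops.

Correctness rests on one invariant: every letter that is broadcast is the right
one for its time. A lost message or a duplicated process cannot falsify this
invariant. It holds for every $\lambda\geq 0$, so no integrality test is needed.
There is no controller, no zero test and no gadget per instruction, and one
additional edge turns the reduction for existence into one for universality. The
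only external result we use is the undecidability of the halting problem.

The protocols are acyclic and have one clock and one parameter. The proof
carries over to cliques, and to a rational parameter bounded by $[0,1]$. The
bounded one-clock case is listed as open in the conclusion of~\cite{ADFL19}, and
we know of no later solution.

\paragraph*{Related work}
Besides~\cite{ADFL19}, the closest result is due to Andr\'e, Jacobs and
Lefaucheux~\cite{AJL26}. They consider processes that communicate through
location guards, and prove that reachability-emptiness is undecidable with one
clock, one integer parameter and invariants. Their proof spreads a three-clock
encoding of two-counter machines over three processes. For a single PTA in
discrete time, Tan and Wang~\cite{TW26} recently obtained undecidability with two
clocks and two parameters, starting from Hilbert's tenth problem. We use neither
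result.

Several of our ingredients are classical. The locality of Turing machine
tableaux is familiar from Cook's theorem~\cite{Cook71}. Successive
configurations are laid along the time axis, and related by exact delays, in
lower bounds for metric temporal logic~\cite{AH93} and for its Horn
fragments~\cite{BKRXZ17}. Timing parameters are combined with such encodings
in~\cite{AELP01,Quaas14}. Using a small rational parameter as the unit goes back
to Miller~\cite{Miller00}. For universality we borrow two ideas
from~\cite{ADFL19}: accepting when the parameter is too small, and choosing the
parameter after the network size. What we add is the observation that single-use
one-clock processes can compute the tableau, and that the result is sound under
arbitrary message losses and for every parameter value.

\paragraph*{Outline}
Section~\ref{sec:def} recalls the model and the tableau of a Turing machine.
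Section~\ref{sec:reconf} proves the theorem in the reconfigurable semantics. It
is transferred to cliques in Section~\ref{sec:clique} and to a bounded parameter
in Section~\ref{sec:bounded}. Section~\ref{sec:conclusion} concludes.

%======================================================================
\section{Definitions}\label{sec:def}
%======================================================================

\subsection{Parametric timed broadcast protocols}

We only need the model of~\cite{ADFL19} with one clock $x$ and one parameter
$\lambda$. The parameter ranges over the set $\Qp$ of non-negative rationals,
and we also write $\lambda$ for its value. A \emph{guard} is a conjunction of
constraints $x\bowtie c$, where ${\bowtie}\in\{<,\leq,=,\geq,>\}$ and
$c\in\Qp\cup\{\lambda\}$. The empty conjunction is $\true$.

\begin{definition}
A \emph{one-clock PTBP} consists of a finite set of states, an initial state
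$q_0$, a finite set of messages and a finite set of edges between states. Each
edge has a guard and an action, and may reset $x$. An action is either internal
($\epsilon$), a broadcast $!!m$, or a reception $??m$ of a message $m$.
\end{definition}

A PTBP is \emph{acyclic} if its graph of states and edges has no cycle.

\subsection{Networks}

A network of size $N$ consists of $N$ processes, each with its own copy of $x$.
They all start in $q_0$ with $x=0$. In a transition, all clocks first advance by
the same real delay, possibly zero. One process then takes an internal or a
broadcast edge whose guard its clock satisfies. If the action is $!!m$, a set $R$
of other processes is chosen. Each process of $R$ that has an enabled edge
labelled $??m$ takes such an edge, and the remaining processes do not move.

In the \emph{reconfigurable} semantics $R$ is arbitrary. In the \emph{clique}
semantics it contains all the other processes. An \emph{execution} is a sequence
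of transitions from the initial configuration, and the \emph{time} of a
transition is the sum of the delays up to and including its own. A state is
\emph{reachable} if some process enters it in some execution. Executions are
required to be maximal in~\cite{ADFL19}. This makes no difference here, since
every finite execution extends to a maximal one.

\paragraph*{Problems considered}
Given a PTBP and a target state $q_f$, the two questions are as follows.
\begin{description}
\item[$\exists$-EF-existence:] are there $N$ and $\lambda$ for which $q_f$ is
  reachable?
\item[$\exists$-EF-universality:] is there $N$ such that $q_f$ is reachable for
  every $\lambda$?
\end{description}
In a \emph{bounded} PTBP, $\lambda$ is restricted to the rationals of a given
bounded interval.

\subsection{Turing machines}

Let $\TM$ be a deterministic Turing machine with tape cells $0,1,2,\dots$ Cell
$0$ holds an end marker, which is never overwritten and never written elsewhere.
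The head starts on this cell and never moves left from it. All other cells
initially hold the blank $\blank$. The halting state differs from the initial
state, and once it is entered the configuration repeats forever. It is
undecidable whether such a machine halts~\cite{Minsky67}.

A \emph{letter} is a tape symbol, possibly paired with a state of $\TM$. It is
\emph{marked} if its tape symbol is the end marker, and \emph{halting} if it
carries the halting state. For $i,j\in\Nat$, let $T(i,j)$ be the symbol in cell
$i$ after $j$ steps, paired with the current state if the head is on that cell.
Thus $T(i,j)$ is marked if and only if $i=0$, and $\TM$ halts if and only if
some $T(i,j)$ is halting. We write $\sigma=T(0,0)$.

A \emph{window} is a word of letters of one of two forms:
\[
  bc \quad\text{with $b$ marked and $c$ unmarked,}\qquad
  abc \quad\text{with $b$ and $c$ unmarked.}
\]
The neighbourhood of a cell is always a window:
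\[
  W(0,j)=T(0,j)\,T(1,j),\qquad
  W(i,j)=T(i-1,j)\,T(i,j)\,T(i+1,j)\quad(i\geq1).
\]
The letter of a cell changes only if the head is on that cell or moves onto it
from a neighbour. In both cases the transition of $\TM$ can be read off the
window. Hence one can compute from $\TM$ a map $f$ from windows to letters such
that
\begin{equation}\label{eq:local}
  T(i,j+1)=f\bigl(W(i,j)\bigr)\qquad\text{for all } i,j\in\Nat .
\end{equation}
On windows with several heads the value of $f$ is arbitrary.

%======================================================================
\section{Reconfigurable semantics}\label{sec:reconf}
%======================================================================

\begin{theorem}\label{thm:main}
In the reconfigurable semantics, $\exists$-EF-existence and
$\exists$-EF-uni\-ver\-sality are undecidable for PTBP with one clock. This holds
already for acyclic PTBP with a single parameter, ranging over $\Qp$.
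\end{theorem}

\subsection{Construction}

The messages are the letters and one further message $\go$. We write
$\edg{g}{\alpha}$ for an edge with guard $g$ and action $\alpha$ that resets
$x$. The protocol $\Prot_\forall$ is the union of the paths of
Fig.~\ref{fig:protocol}, which we call \emph{branches}. The protocol
$\Prot_\exists$ is the same without \br{Escape}. Both are acyclic and computable
from $\TM$.

\begin{figure}[ht]
\centering
$\renewcommand{\arraystretch}{1.35}
\begin{array}{l@{\qquad}l}
\br{Start}      & \edg{x=0}{!!\sigma}\ \edg{x=0}{!!\go}\\
\br{Blank}      & \edg{x<\lambda}{??\go}\ \edg{x=1}{!!\blank}\ \edg{x=0}{!!\go}\\
\br{Step}_{bc}  & \edg{\true}{??b}\ \edg{x=1}{??c}\ \edg{x=\lambda}{!!f(bc)}\\
\br{Step}_{abc} & \edg{\true}{??a}\ \edg{x=1}{??b}\ \edg{x=1}{??c}\
                  \edg{x=\lambda}{!!f(abc)}\\
\br{Halt}_{h}   & \edg{\true}{??h}\\
\br{Escape}     & \edg{x\geq\lambda}{??\go}
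\end{array}$
\caption{The whole protocol. There is a branch $\br{Step}_w$ for each window $w$
and a branch $\br{Halt}_h$ for each halting letter $h$. Every branch starts in
$q_0$, and \br{Halt} and \br{Escape} end in $q_f$. All other states are private
to their branch.}
\label{fig:protocol}
\end{figure}

A process in $q_0$ has never reset its clock. So the first guard of a branch
tests the global time, and each later guard tests the time since the previous
edge. Throughout this section we put $P=\lambda+1$.

\begin{example}
For $\lambda=3$, the branches \br{Start} and \br{Blank} can send the first four
cells of row $0$ at times $0,1,2,3$. The \br{Step} branches can then send three
cells of row $1$ at times $4,5,6$, two cells of row $2$ at times $8,9$, and one
cell of row $3$ at time $12$. The letters sent at times $2,3,4$ come from two
different rows. They do not form a window, because the last one is marked.
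\end{example}

\subsection{Correctness}

We first show that the network never sends a wrong letter.

\begin{lemma}\label{lem:sound}
Consider any execution of $\Prot_\exists$ or $\Prot_\forall$, for any size $N$
and any $\lambda\geq0$.
\begin{enumerate}
\item If $\go$ is broadcast at time $t$, then $t$ is an integer and $t<N$.
\item If a letter is broadcast at time $t$, then $t=jP+i$ for some $i,j\in\Nat$
  with $i<P$, and the letter is $T(i,j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The message $\go$ is sent either at time $0$, or exactly one time unit after an
earlier $\go$. So if it is sent at time $t$, then $t$ is an integer and $\go$ is
sent at each of the times $0,\dots,t$. No process sends it twice, hence
$t+1\leq N$.

We prove the second claim by induction along the execution. Note that $t$
determines $j$ and $i$, as the quotient and remainder of its division by $P$.

\br{Start} sends $T(0,0)$ at time $0$. A process on \br{Blank} receives $\go$ at
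an integer time $t<\lambda$, and sends $\blank=T(t+1,0)$ at time $t+1<P$.

Now consider a process that completes $\br{Step}_w$, where $w=bc$ or $w=abc$. By
induction it received $c=T(i,j)$ at time $jP+i$, with $i<P$. As $c$ is unmarked,
$i\geq1$. It received $b$ at time $jP+(i-1)$, so $b=T(i-1,j)$ by induction.
\begin{itemize}
\item If $w=bc$, then $b$ is marked, so $i=1$.
\item If $w=abc$, then $b$ is unmarked, so $i\geq2$. The letter $a$ was received
  at time $jP+(i-2)$, so $a=T(i-2,j)$ by induction.
\end{itemize}
In both cases $w=W(i-1,j)$. By~\eqref{eq:local} the process sends $T(i-1,j+1)$,
and it does so at time $jP+i+\lambda=(j+1)P+(i-1)$. \qed
\end{proof}

Conversely, a halting computation can be carried out with a number of processes
that does not depend on $\lambda$.

\begin{lemma}\label{lem:complete}
If $\TM$ halts, there are integers $n\geq1$ and $N$ such that, with $N$
processes, $q_f$ is reachable through \br{Halt} for every $\lambda\geq n$, and
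through \br{Escape} for every $\lambda<n$.
\end{lemma}

\begin{proof}
Let $T(i_0,j_0)$ be halting and let $n=i_0+j_0$. Since $\sigma$ is not halting,
$n\geq1$. Take one process $\pi_{i,j}$ for each pair $(i,j)\in\Nat^2$ with
$i+j\leq n$, and one observer. Let $N$ be the number of these processes.

Suppose that $\lambda\geq n$. We make each $\pi_{i,j}$ broadcast $T(i,j)$ at time
$jP+i$.
\begin{itemize}
\item $\pi_{0,0}$ follows \br{Start}.
\item For $i\geq1$, $\pi_{i,0}$ follows \br{Blank}. It receives $\go$ from
  $\pi_{i-1,0}$ at time $i-1<\lambda$, and sends $\blank$ and $\go$ at time $i$.
\item $\pi_{i,j+1}$ follows $\br{Step}_{W(i,j)}$ and listens to the processes of
  the cells of $W(i,j)$. These exist because $(i+1)+j\leq n$. They send their
  letters one time unit apart, the last at time $jP+i+1$. So $\pi_{i,j+1}$ sends
  $T(i,j+1)$ at time $(j+1)P+i$.
\end{itemize}
Each process only needs messages sent strictly before its own. Performing the
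broadcasts in order of time, each with exactly its intended receivers, therefore
gives an execution. The observer receives the letter of $\pi_{i_0,j_0}$ on a
\br{Halt} branch.

Suppose that $\lambda<n$, and let $m=\lceil\lambda\rceil\leq n$. The processes
$\pi_{0,0},\dots,\pi_{m,0}$ can still act as above, since the guard $x<\lambda$
is only tested at integer times smaller than $m$. The last of them sends $\go$ at
time $m\geq\lambda$, and the observer receives it on \br{Escape}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
If $\TM$ halts, Lemma~\ref{lem:complete} gives a size $N$ for which
$\Prot_\exists$ reaches $q_f$ when $\lambda=n$, and $\Prot_\forall$ reaches $q_f$
for every $\lambda$.

If $\TM$ does not halt, then by Lemma~\ref{lem:sound} no halting letter is ever
broadcast. So $\Prot_\exists$ does not reach $q_f$ for any $N$ and $\lambda$, and
$\Prot_\forall$ can only reach it through \br{Escape}. Given $N$, choose
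$\lambda=N$. By Lemma~\ref{lem:sound}, $\go$ is only sent at times smaller than
$\lambda$, so \br{Escape} is never taken.

Thus $\TM$ halts if and only if $\Prot_\exists$ is a positive instance of
$\exists$-EF-existence, and if and only if $\Prot_\forall$ is a positive instance
of $\exists$-EF-universality. \qed
\end{proof}

\begin{remark}\label{rem:domain}
The only values of $\lambda$ chosen in this proof are the positive integers $n$
and $N$ (an empty network reaches nothing, so we may assume $N\geq1$). Both
equivalences therefore hold over every parameter domain within $\Qp$ that
contains the positive integers. In particular, they hold for an integer-valued
parameter.
\end{remark}

%======================================================================
\section{Clique}\label{sec:clique}
%======================================================================

The same undecidability is stated for cliques in~\cite[Section~4.2]{ADFL19}. To
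recover it, we let each process decide when it listens. Given a PTBP $\Prot$,
build $\widehat\Prot$ by splitting every reception edge, from $q$ to $q'$ say, at
a new state $r$. The edge from $q$ to $r$ is internal, with guard $\true$ and no
reset. The edge from $r$ to $q'$ has the original guard, action and reset.

\begin{lemma}\label{lem:clique}
For all $N$ and $\lambda$, a state of $\Prot$ is reachable in the reconfigurable
semantics if and only if it is reachable in $\widehat\Prot$ in the clique
semantics.
\end{lemma}

\begin{proof}
Take an execution of $\Prot$. Immediately before each broadcast, let the
processes that receive it take the corresponding new internal edges. They are
then the only processes in a state with a reception edge, so we obtain a clique
execution of $\widehat\Prot$.

Conversely, take an execution of $\widehat\Prot$. Erase the new internal moves,
keeping their delays, and regard a process in $r$ as being still in $q$. For
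each broadcast, let $R$ be the set of processes that received it. This is an
execution of $\Prot$. \qed
\end{proof}

Splitting edges creates no cycle, so we obtain the following.

\begin{corollary}\label{cor:clique}
Theorem~\ref{thm:main} also holds in the clique semantics.
\end{corollary}

%======================================================================
\section{Bounded 1-clock PTBP}\label{sec:bounded}
%======================================================================

Only the ratio between the two delays $1$ and $\lambda$ matters in the
construction. We can therefore exchange their roles.

\begin{theorem}\label{thm:bounded}
In both semantics, $\exists$-EF-existence and $\exists$-EF-universality are
undecidable for acyclic PTBP with one clock and one parameter ranging over the
rationals of $[0,1]$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:clique} it suffices to treat the reconfigurable semantics.
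Exchange $1$ and $\lambda$ in all guards of $\Prot_\exists$ and $\Prot_\forall$,
and call the results $\Prot'_\exists$ and $\Prot'_\forall$. Let $\mu>0$.
Multiplying all delays by $\mu$ maps the executions of an original protocol for
$\lambda=1/\mu$ bijectively to those of its primed version for $\lambda=\mu$. The
domain $(0,1]$ thus corresponds to the original domain $[1,\infty)$. By
Remark~\ref{rem:domain}, both reductions are correct over $(0,1]$.

It remains to make the value $0$ irrelevant. In $\Prot'_\exists$, add the
constraint $x>0$ to every guard $x=\lambda$. This changes nothing for
$\lambda>0$. For $\lambda=0$ it blocks \br{Blank} and \br{Step} before they send
anything. The only letter sent is then $\sigma$, so $q_f$ is unreachable. In
$\Prot'_\forall$, add an internal edge from $q_0$ to $q_f$ with guard
$x=0\wedge x=\lambda$. It is never enabled for $\lambda>0$, and it makes $q_f$
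reachable for $\lambda=0$. \qed
\end{proof}

%======================================================================
\section{Conclusion}\label{sec:conclusion}
%======================================================================

The undecidability of both EF problems for one-clock PTBP follows from the
protocol of Fig.~\ref{fig:protocol} and two short lemmas.
Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|l|c|c|l|}\hline
Parameter domain & Reconfigurable & Clique & Status in~\cite{ADFL19}\\ \hline
$\Qp$ & Theorem~\ref{thm:main} & Corollary~\ref{cor:clique} & undecidable\\ \hline
$\Qp\cap[0,1]$ & Theorem~\ref{thm:bounded} & Theorem~\ref{thm:bounded} & open\\ \hline
\end{tabular}
\smallskip
\caption{Undecidability of $\exists$-EF-existence and $\exists$-EF-universality
for acyclic PTBP with one clock and one parameter}
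\label{tab:summary}
\end{table}

The proof relies on the network size being quantified, as it is in both
problems. Unlike the counter machine encoding of~\cite{AJL26}, it says nothing
about networks of a fixed size. It also uses the parameter in equality guards,
so it does not apply to L/U-PTBP, where each parameter is used only as a lower
bound or only as an upper bound. In particular, we do not resolve the question
of~\cite{ADFL19} on $\exists$-EF-universality for one-clock L/U-PTBP with open
bounds in the reconfigurable semantics.

\end{document}
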